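# Monotone Information Aging and Markov Sources: A Sharp Converse for Remote Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we characterize when fresher data is better for remote inference. We consider stationary finite-alphabet sources, losses with values in $[0,1]$, and a Bayes-optimal predictor that sees one feature and its Age of Information (AoI). The inference error is known to be nearly non-decreasing in the AoI when the data is approximately Markov. We prove a converse. Let $\rho$ be the distance from a source to the finite-state Markov sources, measured by the largest difference in inference error over all losses and all ages. If a staler feature never beats a fresher one by more than $\eta$, for any loss, then $\rho\le2(\eta J)^{1/3}$, where $J$ is the largest mutual information between a feature and the target. If the data forms an $\epsilon$-Markov chain at all lags, then $\rho\le2(\epsilon^2J)^{1/4}$. Neither bound depends on the number of ages. Together with four elementary bounds, they determine the worst-case distance up to an absolute constant. In particular, the dependence on $J$ cannot be removed. For binary targets $\rho$ is comparable to $\eta$, but this already fails for ternary targets.

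## I. Introduction

A remote inference system predicts a time-varying target $Y_t$ from a feature that was produced at a distant sensor and has aged in transit. The Age of Information (AoI) $\Delta(t)$ is the time elapsed since that feature was generated [2], so the predictor sees $X_{t-\Delta(t)}$. Much of AoI scheduling theory assumes that performance worsens as $\Delta(t)$ grows. For Markov sources, the data processing inequality justifies this assumption [3].

Shisher, Sun, and Hou [1] showed experimentally that the assumption can fail. They proposed a dichotomy: fresher data is better when the data is close to a Markov chain, and is not when the data is far from one. They proved the first half, measuring closeness by a conditional mutual information $\epsilon^2$. The second half was not proved, and it is false if distance is measured by $\epsilon$ (Example 1). It has therefore remained unclear whether monotone aging has any explanation other than Markov structure.

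In this paper, we show that it has no other, provided that sources are compared through their inference errors and all tasks are considered. We also determine how stable this equivalence is. All results concern stationary finite-alphabet sources, losses in $[0,1]$, and Bayes-optimal prediction from one feature. Our contributions are as follows:

- We prove that the largest advantage $\eta$ of stale over fresh data and the distance $\rho$ to the Markov sources satisfy $\eta/2\le\rho\le2(\eta J)^{1/3}$. We also prove $\rho\le2(\epsilon^2J)^{1/4}$ (Theorem 1). A single Markov source serves all tasks and infinitely many ages at once.

- We find the worst-case value of $\rho$, up to an absolute constant, under any upper bounds on $\eta$, $\epsilon$, $J$, and the memory length, the last bound being at least four (Theorem 2). The exponents $1/3$ and $1/4$ are optimal. A source can be $\epsilon$-Markov at all lags, with $\epsilon$ arbitrarily small, and still lie at a constant distance from every Markov source.

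- We determine the role of the target alphabet. For $k$ target values, the worst case is of order $\min\{1,(\eta\ln k)^{1/3}\}$ once $k$ exceeds a polynomial in $1/\eta$ (Corollary 1). A linear bound holds for binary targets and fails for ternary targets (Theorem 3).

- We relate $\rho$ to the benefit of the "selection-from-buffer" model of [1] (Corollary 2).

### A. Related Works

The $\epsilon$-Markov approach to information aging was developed in [4], [1] and evaluated for Gaussian autoregressive processes in [5]. These works bound non-monotonicity in terms of $\epsilon$. They do not infer Markov structure from monotonicity.

The exact case $\eta=0$ is classical in substance. It follows by iterating Blackwell's theorem [6], and Strassen [7] gave its martingale form. Buscemi and Datta [8] stated it as an equivalence between divisibility and decreasing information. Le Cam's randomization criterion [9] handles the approximate case for two ages, but iterating it gives an error proportional to the number of ages.

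The closest quantitative work is by Gerhold and Gülüm [10]. They approximate a sequence of laws on the real line by a sequence that is monotone in the convex order. This corresponds to binary targets, and Theorem 3(a) is an adaptation of their setting and lattice method. For three or more target values, the Blackwell order is not a lattice [11]. Brooks, Frankel, and Kamenica [12] showed that even the exact statement can fail when experiments are indexed by a partial order. We know of no earlier bound for general targets that is uniform in the number of ages, nor of matching lower bounds.

Our proofs borrow three standard ideas: the entropy increment argument [13], the forecast evolution model [14], and soft covering [15].

## II. Information Aging in Remote Inference: Model and Metrics

### A. Sources, Tasks, and Error Curves

A *source* $\mathcal S$ is a stationary process $\{(Y_t,X_t),t\in\mathbb Z\}$, where the target $Y_t\in\mathcal Y$ and the feature $X_t\in\mathcal X$ take finitely many values. A *task* is a loss function $L:\mathcal Y\times\mathcal A\to[0,1]$ with any non-empty action set $\mathcal A$. After scaling, this covers the 0-1, Brier, and quadratic losses.

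If $(Y,U)$ has law $P$, its $L$-conditional entropy, or Bayes risk, is

$$H_L(P)=H_L(Y|U)=\inf_\phi\mathbb E[L(Y,\phi(U))].$$

Let $P_\delta$ be the law of $(Y_0,X_{-\delta})$. The *error curve* of the task is

$$p_L(\delta)=H_L(P_\delta),\qquad\delta=0,1,2,\ldots$$

A scheduler is *signal-agnostic* if its AoI process is independent of the source. Under such a scheduler, $p_L(\delta)$ is the smallest inference error achievable from the current feature in a slot with $\Delta(t)=\delta$ [1].

Logarithms are natural. We write $\|P-Q\|$ for total variation distance (half the $\ell_1$ distance), $\mathrm{KL}$ for relative entropy, and $I(P)$ for the mutual information under $P$. For a Markov kernel $K$, the law $PK$ is obtained by passing the second coordinate through $K$.

### B. Staleness Gain and Distance to Markov Sources

We associate four parameters with a source:

$$\eta=\sup_L\ \sup_{\delta\le\delta'}\,[p_L(\delta)-p_L(\delta')],\qquad\epsilon^2=\sup_{\delta\le\delta'}I(Y_0;X_{-\delta'}|X_{-\delta}),$$

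$$J=\sup_\delta I(P_\delta),\qquad D=\inf\{m\ge0:I(P_\delta)=0\text{ for all }\delta\ge m\}.$$

The *staleness gain* $\eta$ is zero exactly when all error curves are non-decreasing. The parameter $\epsilon$ is the least value for which the $\epsilon$-Markov condition of [1] holds at all lags. The information $J$ is at most $\ln\min\{|\mathcal X|,|\mathcal Y|\}$. The *memory* $D$ may be infinite.

**Definition 1 (Markov source).** A source is *Markov* if $X_t$ is a time-homogeneous Markov chain, not necessarily irreducible, and $Y_t$ is the output of a memoryless channel with input $X_t$.

**Definition 2 (Distance to Markov sources).** For two sources with the same target alphabet and error curves $p_L$ and $p'_L$, let

$$d(\mathcal S,\mathcal S')=\sup_L\ \sup_\delta|p_L(\delta)-p'_L(\delta)|.$$

Then $\rho$ is the infimum of $d(\mathcal S,\mathcal S')$ over all Markov sources $\mathcal S'$.

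The distance $d$ compares exactly what matters to a signal-agnostic system that predicts from one feature. It does not compare the temporal laws of the two target processes, and the two feature alphabets may differ.

**Example 1 (Large $\epsilon$ with monotone aging).** Let the $Y_t$ be i.i.d. and uniform on $k$ letters. Let $X_t$ consist of a copy of $Y_t$ and a copy of $Y_{t+1}$, with every copy erased independently with probability $1/2$. Ages $0$ and $1$ are equally useful for every task, and larger ages are useless. Hence $\eta=0$, although $\epsilon^2=\frac14\ln k$.

A large $\epsilon$ therefore does not force non-monotonic aging. We will show that a large $\rho$ does.

## III. An Information-theoretic Characterization of Monotone Aging

### A. Simulating One Age from Another

The first lemma is Le Cam's randomization criterion [9], in the form that we need.

**Lemma 1.** For laws $P$ on $\mathcal Y\times\mathcal U$ and $Q$ on $\mathcal Y\times\mathcal V$,

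$$\Lambda(P,Q):=\sup_L[H_L(P)-H_L(Q)]=\min_K\|PK-Q\|.$$

**Lemma 2.** Let $(Y,U,V)$ be finite-valued and let $K=P_{V|U}$. For every law $Q$ on $\mathcal Y\times\mathcal U$,

$$\mathrm{KL}(P_{YV}\,\|\,QK)\le\mathrm{KL}(P_{YU}\,\|\,Q)+I(Y;V|U).\tag{1}$$

In particular, $\Lambda(P_{YU},P_{YV})\le\sqrt{I(Y;V|U)/2}$.

The next lemma turns any finite list of observations of one target into a stationary source. We write $\delta\wedge T=\min\{\delta,T\}$.

**Lemma 3.** Let $(Y,W_0,\ldots,W_T)$ be finite-valued.

(a) If $W_T$ is constant, there is a source in which $p_L(\delta)$, $I(P_\delta)$, and $I(Y_0;X_{-\delta'}|X_{-\delta})$ equal $H_L(Y|W_{\delta\wedge T})$, $I(Y;W_{\delta\wedge T})$, and $I(Y;W_{\delta'\wedge T}|W_{\delta\wedge T})$, respectively.

(b) If $Y\leftrightarrow W_0\leftrightarrow\cdots\leftrightarrow W_T$ is a Markov chain, there is a Markov source with $p_L(\delta)=H_L(Y|W_{\delta\wedge T})$.

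*Proof of Lemmas 1–3.* See Appendix A. ∎

### B. Distance to Markov Sources vs. Staleness Gain

Define

$$\Phi(\eta,\epsilon,J,D)=\min\Big\{1,\ \sqrt J,\ D\eta,\ \sqrt D\,\epsilon,\ (\eta J)^{1/3},\ (\epsilon^2J)^{1/4}\Big\},$$

where the two terms containing $D$ are omitted if $D=\infty$.

**Theorem 1.** Every source satisfies

$$\eta/2\le\rho\le2\,\Phi(\eta,\epsilon,J,D).$$

In particular, $\rho=0$ if and only if all error curves are non-decreasing. If $J>0$, then

$$\frac{\rho^3}{8J}\le\eta\le2\rho.\tag{2}$$

*Proof sketch.* By Lemma 1, any age can simulate any larger age with error at most $\eta$. Composing these simulations gives a Markov chain, but each step adds to the error. Algorithm 1 takes a step only when the step removes more than $J/n$ nats of information about the target, so it takes fewer than $n$ steps in total. Lemma 2 shows that skipping a step has a small effect on every task. See Appendix B for the details. ∎

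> **Algorithm 1: Construction of a Markov model**
>
> *Input:* an integer $n\ge1$ and kernels $K_{s,t}$ from $\mathcal X$ to $\mathcal X$, for $s<t$.
>
> 1. Set $(Y,W_0)=(Y_0,X_0)$ and $s=0$.
> 2. For $\delta=1,2,\ldots$, let $Q$ be the law of $(Y,W_{\delta-1})$.
>    - If $I(Q)-I(QK_{s,\delta})>J/n$, draw $W_\delta$ from $W_{\delta-1}$ through $K_{s,\delta}$, and then set $s=\delta$.
>    - Otherwise, set $W_\delta=W_{\delta-1}$.

Inequality (2) establishes both halves of the dichotomy proposed in [1]. A source near a Markov source has nearly monotone error curves. A source at distance $\rho$ from the Markov sources has a task on which stale data wins by essentially $\rho^3/(8J)$ or more.

The approximation extends to the logarithmic loss, which is unbounded. Let $k=|\mathcal Y|$, and let $h$ be the binary entropy function. Two joint laws within total variation $r\le1-1/k$ have Shannon conditional entropies within $r\ln(k-1)+h(r)$ [16]. By Lemma 1, the same bound holds at every age for two sources with $d(\mathcal S,\mathcal S')\le r$.

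## IV. A Model-based Analysis of the Worst Case

### A. Optimality of the Exponents

**Theorem 2.** Let $\bar\eta,\bar\epsilon,\bar J>0$ and $\bar D\in\{4,5,\ldots\}\cup\{\infty\}$. There is a source with $\eta\le\bar\eta$, $\epsilon\le\bar\epsilon$, $J\le\bar J$, and $D\le\bar D$ whose distance from every source with non-decreasing error curves is at least

$$\Phi(\bar\eta,\bar\epsilon,\bar J,\bar D)/1400.$$

*Proof.* See Appendix D. ∎

Markov sources have non-decreasing error curves, so Theorem 1 is optimal up to an absolute constant. The extremal source is built from the following example.

**Example 2 (A cell with four views).** Let $\omega=(a,b,e)\in\{\pm1\}^3$, and set

$$c=abe,\qquad f=(f_1,f_2,f_3)=(a\,\mathbf 1\{e=1\},\ b,\ e).$$

The four *views* of the cell are

$$V_0=(a,b,e),\qquad V_1=\begin{cases}(a,b),&e=1,\\ *,&e=-1,\end{cases}\qquad V_2=a,\qquad V_3=c.$$

When $\omega$ is uniform, these views satisfy

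$$\mathbb E[f\,|\,V_\ell,V_{\ell'}]=\mathbb E[f\,|\,V_\ell]\qquad\text{for all }\ell<\ell'.\tag{3}$$

This is clear for $\ell=0$, and for $\ell=1$ when $e=1$. Given $e=-1$, we have $f=(0,b,-1)$, and $b$ is independent of each of $a$ and $c=-ab$. For $\ell=2$, the signs $a,c,e$ are independent and uniform and $b=ace$, so both sides equal $(a/2,0,0)$.

By (3), every pair of views looks Markov as far as $f$ is concerned. Yet no Markov chain can match all the views on $f$ and end by knowing $c$. Such a chain could combine its guess of $a$ at level 2 with $c$ to obtain a guess of $b$ that is correct whenever $e=1$. Since $b$ is unpredictable at level 2, that guess would be wrong whenever $e=-1$. Level 1 knows $e$, so it could correct the guess and always learn $b$. But $V_1$ reveals $b$ only half of the time.

We pass $n$ cells through their views one after another, and make each sign $c$ relevant to the target with weight $1/n$. Any two ages then expose the defect of at most one cell, whereas a Markov model must confront all $n$ defects.

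**Lemma 4.** For every integer $n\ge1$ and every $\sigma\in(0,1]$, there is a source with

$$\eta\le\frac\sigma n,\qquad\epsilon^2\le\frac{\sigma^2}n,\qquad J\le2n\sigma^2,\qquad D\le3n+1,$$

and $|\mathcal Y|\le2\cdot10^6\,n^3\sigma^{-2}\exp(n\sigma^2)$, whose distance from every source with non-decreasing error curves is at least $\sigma/200$.

*Proof.* See Appendix C. ∎

Taking $\sigma=1$ and $n$ large gives sources with $\eta$ and $\epsilon$ arbitrarily small and $\rho\ge1/200$. Hence the $\epsilon$-Markov condition alone does not place a source near a Markov source.

### B. Effect of the Target Alphabet

**Corollary 1.** There is an absolute constant $C$ such that the following hold, up to absolute constant factors, for sources with $|\mathcal Y|\le k$.

(a) If $\bar\eta\in(0,1]$ and $k\ge C\bar\eta^{-6}$, the supremum of $\rho$ subject to $\eta\le\bar\eta$ is $\min\{1,(\bar\eta\ln k)^{1/3}\}$.

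(b) If $\bar\epsilon\in(0,1]$ and $k\ge C\bar\epsilon^{-12}$, the supremum of $\rho$ subject to $\epsilon\le\bar\epsilon$ is $\min\{1,(\bar\epsilon^2\ln k)^{1/4}\}$.

*Proof.* See Appendix D. ∎

The nonlinear dependence on $\eta$ is not only an effect of large target alphabets.

**Theorem 3.** The following assertions hold.

(a) If $|\mathcal Y|=2$, then $\eta/2\le\rho\le2\eta$.

(b) For every $\kappa\in(0,1)$, there is a source with $|\mathcal Y|=3$, $\eta\le\kappa^{3/2}$, and $\rho\ge\kappa/500$.

*Proof.* See Appendix E. ∎

## V. Scheduling and the Value of Selection-from-Buffer

In the single-source model of [1], a transmitter sends one of its $B$ most recent features over a non-preemptive channel with i.i.d. transmission times. The case $B=1$ is the "generate-at-will" model. Let $\bar p_B$ be the optimal time-average inference error over signal-agnostic policies.

**Corollary 2.** The following assertions hold.

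(a) For every task, transmission time distribution, and buffer size, $0\le\bar p_1-\bar p_B\le\eta\le2\rho$.

(b) Consider instead a link that carries one feature per slot with a fixed latency $\ell\ge0$, and a transmitter that always sends from a fixed buffer position $b\ge0$. The supremum over tasks, $\ell$, and $b$ of the error reduction relative to $b=0$ equals $\eta$. If $J>0$, it is at least $\rho^3/(8J)$.

*Proof.* For (a), keep the submission times of any policy and send the freshest feature each time. The AoI does not increase in any slot, so the error increases by at most $\eta$. For (b), the AoI equals $\ell+b$, so the reduction is $p_L(\ell)-p_L(\ell+b)$. Now apply (2). ∎

On fixed-latency links, a buffer is thus useless for all tasks and latencies exactly when $\rho=0$.

## VI. Conclusions

For stationary finite-alphabet sources, fresher data is better for all bounded losses exactly when Markov sources can approximate the error curves arbitrarily well. This equivalence is stable uniformly over all ages. Its worst-case moduli are $(\eta J)^{1/3}$ and $(\epsilon^2J)^{1/4}$, up to an absolute constant and the elementary terms in $\Phi$. For a fixed target alphabet with at least three letters, the best exponent of $\eta$ lies between $1/3$ and $2/3$, and we have not determined it.

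## Appendix A: Proofs of Lemmas 1–3

*Lemma 1.* For every $K$ and $L$, we have $H_L(P)\le H_L(PK)\le H_L(Q)+\|PK-Q\|$. Conversely,

$$\|PK-Q\|=\max_{L:\mathcal Y\times\mathcal V\to[0,1]}(\mathbb E_{PK}L-\mathbb E_QL).$$

By the minimax theorem, some such $L$ satisfies

$$\min_K\|PK-Q\|=\min_K\mathbb E_{PK}L-\mathbb E_QL\le H_L(P)-H_L(Q).\qquad∎$$

*Lemma 2.* By the chain rule, the relative entropy of $P_{YUV}$ from $Q(y,u)K(v|u)$ equals the right side of (1). Discarding $U$ gives (1). The last claim follows by taking $Q=P_{YU}$ and applying Pinsker's inequality and Lemma 1. ∎

*Lemma 3.* Draw $W_T$ once. Given $W_T$, draw independent copies $(Y_t,W_{t,0},\ldots,W_{t,T-1})$, $t\in\mathbb Z$, of the remaining variables. Set

$$X_t=(W_{t,0},\ W_{t+1,1},\ \ldots,\ W_{t+T-1,T-1},\ W_T).$$

This process is stationary. The feature $X_{-\delta}$ consists of $W_T$, the variable $W_{0,\delta}$ if $\delta<T$, and variables from other copies. Given $W_T$, the other copies are independent of copy $0$. They can therefore be dropped from every Bayes risk and mutual information involving $Y_0$. This proves (a).

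In case (b), $W_T$ is redundant given $W_{\delta\wedge T}$, which gives the formula for $p_L$. Generate each copy in the order $W_T\to W_{t,T-1}\to\cdots\to W_{t,0}\to Y_t$, and number the coordinates of $X_t$ from $0$ to $T$. For $i<T$, coordinate $i$ of $X_{t+1}$ is drawn from coordinate $i+1$ of $X_t$ with fresh randomness. Coordinate $T$ never changes. Also, $Y_t$ is drawn from coordinate $0$ of $X_t$ with fresh randomness. Hence the source is Markov. ∎

## Appendix B: Proof of Theorem 1

A Markov source has $\epsilon=0$, so its error curves are non-decreasing by Lemma 2. This gives $\eta\le2\rho$. The bound $\rho\le1$ is trivial.

Applying Lemma 2 with $U$ constant gives $0\le H_L(Y_0)-p_L(\delta)\le\sqrt{J/2}$, where $H_L(Y_0)$ is the risk without a feature. Comparing with a Markov source that has constant features, we obtain

$$\eta\le\sqrt{J/2},\qquad\rho\le\sqrt{J/2}.\tag{4}$$

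We may therefore assume $J>0$.

**Step 1: Error along a path of ages.** We use two choices of kernels for $s<t$.

- By Lemma 1, we can choose $K_{s,t}$ with $\|P_sK_{s,t}-P_t\|\le\eta$.
- Alternatively, we can choose $K_{s,t}=P_{X_{-t}|X_{-s}}$.

Let $0=s_0<\cdots<s_m=\delta$, and let $Q'=P_0K_{s_0,s_1}\cdots K_{s_{m-1},s_m}$. For the first choice, kernels contract total variation, so $\|Q'-P_\delta\|\le m\eta$. For the second, induction with (1) gives $\mathrm{KL}(P_\delta\,\|\,Q')\le m\epsilon^2$. By Pinsker's inequality, the two choices give, respectively,

$$|H_L(Q')-p_L(\delta)|\le m\eta\qquad\text{and}\qquad|H_L(Q')-p_L(\delta)|\le\epsilon\sqrt{m/2}.\tag{5}$$

If $D<\infty$, apply the kernels at every age $1,\ldots,D-1$, and let $W_D$ be constant. Lemma 3(b) and (5) give $\rho\le\min\{D\eta,\sqrt D\,\epsilon\}$.

**Step 2: Analysis of Algorithm 1.** Run the algorithm with either choice of kernels. The sequence $Y,W_0,W_1,\ldots$ is a Markov chain. The information $I(Y;W_\delta)$ starts at no more than $J$, and each update lowers it by more than $J/n$. Hence there are at most $n-1$ updates. Let $T$ be the age of the last update, or $0$ if there is none. Lemma 3(b) gives a Markov source with error curves $H_L(Y|W_\delta)$ for all $\delta\ge0$.

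Fix $\delta$. Let $Q$ be the law of $(Y,W_\delta)$, and let $s\le\delta$ be the age of the latest update, or $0$ if there is none. Put $Q'=QK_{s,\delta}$ if $s<\delta$, and $Q'=Q$ if $s=\delta$. In both cases, $I(Q)-I(Q')\le J/n$.

If $Y\leftrightarrow U\leftrightarrow V$ is a Markov chain, then $I(Y;U|V)=I(Y;U)-I(Y;V)$. Lemma 2 therefore yields

$$0\le H_L(Q')-H_L(Q)\le\sqrt{J/(2n)}.$$

Moreover, $Q'$ is obtained from $P_0$ along a path that has at most $n$ steps and ends at $\delta$. By (5), for every integer $n\ge1$,

$$\rho\le\sqrt{J/(2n)}+\min\big\{n\eta,\ \epsilon\sqrt{n/2}\big\}.\tag{6}$$

**Step 3: Choice of $n$.** If $\eta=0$ or $\epsilon=0$, letting $n\to\infty$ gives $\rho=0$. Assume that both are positive. We use the fact that $x\le\lceil x\rceil\le2x$ for $x\ge1/2$.

Take $x=\frac12(J/\eta^2)^{1/3}$, which exceeds $1/2$ by (4), and $n=\lceil x\rceil$. Both $\sqrt{J/(2n)}$ and $n\eta$ are at most $(\eta J)^{1/3}$. Thus $\rho\le2(\eta J)^{1/3}$.

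If $\epsilon^2\ge J$, then (4) gives $\rho\le(\epsilon^2J)^{1/4}$. Otherwise, take $n=\lceil\sqrt J/\epsilon\rceil$. Both $\sqrt{J/(2n)}$ and $\epsilon\sqrt{n/2}$ are at most $(\epsilon^2J)^{1/4}$. Thus $\rho\le2(\epsilon^2J)^{1/4}$. ∎

## Appendix C: Proof of Lemma 4

### A. Construction

Let $u$ be the uniform law on $\{\pm1\}^3$. A *label* is a pair $(i,s)\in\mathcal L=\{1,2,3\}\times\{\pm1\}$. Since each $f_i$ has mean zero under $u$,

$$q_{(i,s)}(\omega)=u(\omega)\,(1+\sigma sf_i(\omega))$$

is a probability law. For $\lambda\in\mathcal L^n$, let $q_\lambda=\prod_jq_{\lambda_j}$, a law for $n$ cells $\Omega=(\omega_1,\ldots,\omega_n)$. Write $c_j$ for the sign $c$ of cell $j$.

Fix a list $\lambda^1,\ldots,\lambda^N\in\mathcal L^n$, to be chosen in part C. Generate the following variables:

- $M$ is uniform on $\{1,\ldots,N\}$, and $\Omega\sim q_{\lambda^M}$ given $M$.
- $G$ is uniform on $\{1,\ldots,n\}$ and independent of $(M,\Omega)$.
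- $R$ is a sign with $\mathbb E[R\,|\,M,\Omega,G]=\sigma c_G$.

The target is $Y=(M,G,R)$. For $0\le\delta\le3n$, let $W_\delta$ display the view $V_\ell(\omega_j)$ of each cell $j$, at level

$$\ell=\min\{3,\max\{0,\delta-3(j-1)\}\}.$$

Thus $W_0=\Omega$, and cell $j$ is at levels $1$ and $2$ at ages $3j-2$ and $3j-1$. Let $W_{3n+1}$ be constant. Lemma 3(a) produces a source $\mathcal S$ with $D\le3n+1$.

### B. Bounds on $J$, $\epsilon$, and $\eta$

Relative entropy is at most the $\chi^2$-divergence. Hence $\mathrm{KL}(q_{(i,s)}\,\|\,u)\le\sigma^2$, and a sign with mean $\pm\sigma$ has entropy at least $\ln2-\sigma^2$. It follows that

$$J\le I(M;\Omega)+I(G,R;\Omega\,|\,M)\le n\sigma^2+\sigma^2\le2n\sigma^2.$$

Fix $\delta<\delta'\le3n$; larger $\delta'$ are trivial. At age $\delta$, at most one cell is at level $1$ or $2$. If there is none, $W_{\delta'}$ is a function of $W_\delta$. Otherwise, let $j$ be that cell, with levels $\ell<\ell'$ at the two ages. Then $W_{\delta'}$ is a function of $W_\delta$ and $\xi=V_{\ell'}(\omega_j)$.

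By (3), for every label,

$$q_{(i,s)}(V_\ell=v,V_{\ell'}=v')=u(V_\ell=v,V_{\ell'}=v')\,\big(1+\sigma s\,\mathbb E_u[f_i\,|\,V_\ell=v]\big).$$

So the conditional law of $V_{\ell'}$ given $V_\ell$ does not depend on the label. The cells are independent given $M$. Therefore $\xi$ is independent of $(M,G)$ given $W_\delta$. On the event $G\ne j$, the sign $R$ depends on another cell, so $\xi$ is also independent of $R$ given $(W_\delta,M,G)$. Consequently,

$$I(Y;W_{\delta'}|W_\delta)\le I(Y;\xi|W_\delta)=\tfrac1n\,I(R;\xi\,|\,W_\delta,M,G=j)\le\sigma^2/n.$$

Next, draw $\tilde\xi$ from $W_\delta$ alone, using the kernel $P_{\xi|W_\delta}$. The laws of $(Y,W_\delta,\xi)$ and $(Y,W_\delta,\tilde\xi)$ agree on $G\ne j$. Given $G=j$, replacing $R$ by an independent fair sign changes each law by at most $\sigma/2$ and makes them equal. Their total variation distance is thus at most $\sigma/n$. By Lemma 1, $\eta\le\sigma/n$.

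### C. Choice of the List

In the *ideal model*, $\lambda$ is uniform on $\mathcal L^n$ and $\Omega\sim q_\lambda$, with $(G,R)$ generated from $\Omega$ as before. Then $\Omega$ is uniform, and

$$\Pr\big(\lambda_j=(i,s)\,|\,\Omega\big)=\tfrac16\big(1+\sigma sf_i(\omega_j)\big).\tag{7}$$

Let $\bar\mu_j$ be the law of $(\lambda_j,\Omega)$ in the ideal model, and let $\mu_j$ be the law of $(\lambda^M_j,\Omega)$ in the actual model.

Draw the list i.i.d. and uniformly from $\mathcal L^n$. Then $\mu_j$ is an average of $N$ independent random laws with mean $\bar\mu_j$. Each of them has squared $\ell_2$ norm at most $8^{-n}(1+\sigma^2)^n$. The Cauchy–Schwarz inequality over the $6\cdot8^n$ points gives

$$\mathbb E\sum_{j=1}^n\|\mu_j-\bar\mu_j\|\le\frac n2\sqrt{\frac{6\exp(n\sigma^2)}N}.$$

Take $N=\lfloor10^6n^2\sigma^{-2}\exp(n\sigma^2)\rfloor$. The right side is then at most $\zeta:=\sigma/600$. Fix a list with $\|\mu_j-\bar\mu_j\|\le\zeta$ for all $j$. Since $|\mathcal Y|=2nN$, the alphabet bound holds.

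### D. Distance from Monotone Sources

Let $\mathcal S'$ have non-decreasing error curves and pair laws $P'_\delta$, and put $r=d(\mathcal S,\mathcal S')$. By Lemma 1, there are kernels with

$$\|P_{Y\Omega}K_0-P'_0\|\le r,\qquad P'_{\delta-1}K_\delta=P'_\delta\quad(\delta\ge1).$$

Use them to generate a chain $\Omega\to Z_0\to\cdots\to Z_{3n}$. The law of $(Y,Z_\delta)$ is within $r$ of $P'_\delta$. Hence, for every task,

$$|H_L(Y|Z_\delta)-H_L(Y|W_\delta)|\le2r.\tag{8}$$

From now on, expectations refer to the ideal model, with the same kernels. Write

$$\Gamma(g|U)=\mathbb E\big|\mathbb E[g|U]\big|,$$

the largest correlation of $g$ with a sign computed from $U$. For an observation $U$ generated from $\Omega$, consider two kinds of tasks.

- Fix $i$ and $j$, and write $(i',s)=\lambda^M_j$. Use actions $x\in\{\pm1\}$ and the loss $\frac12(1-xs\,\mathbf 1\{i'=i\})$. By (7), the ideal Bayes risk is $\frac12-\frac\sigma6\Gamma(f_i(\omega_j)|U)$.
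- Use actions $x\in\{\pm1\}^n$ and the loss $\frac12(1-x_GR)$. The ideal Bayes risk is $\frac12-\frac\sigma{2n}\sum_j\Gamma(c_j|U)$.

By part C, each actual Bayes risk is within $\zeta$ of its ideal value. Set $\kappa=12(r+\zeta)/\sigma$. Then (8) gives

$$\big|\Gamma(f_i(\omega_j)|Z_\delta)-\Gamma(f_i(\omega_j)|W_\delta)\big|\le\kappa,\qquad\frac1n\sum_j\Gamma(c_j|Z_{3n})\ge1-\frac\kappa3.\tag{9}$$

Choose $j$ with $\Gamma(c_j|Z_{3n})\ge1-\kappa/3$, and let $a,b,c,e,f$ refer to this cell. The cells are independent in the ideal model, and

$$\Gamma(e|V_1)=1,\qquad\Gamma(b|V_1)=\tfrac12,\qquad\Gamma(f_1|V_2)=\tfrac12,\qquad\Gamma(b|V_2)=0.$$

By (9), there are signs $\hat e$, $\hat a$, and $\hat c$, computed from $Z_{3j-2}$, $Z_{3j-1}$, and $Z_{3n}$ respectively, such that

$$\mathbb E|e-\hat e|\le\kappa,\qquad\mathbb E[f_1\hat a]\ge\tfrac12-\kappa,\qquad\mathbb E|c-\hat c|\le\kappa/3.$$

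By the Markov property, $\hat a\hat c$ is independent of $\Omega$ given $Z_{3j-1}$, and $\hat a\hat c\hat e$ is independent of $\Omega$ given $Z_{3j-2}$. Therefore

$$\mathbb E[b\hat a\hat c(1+\hat e)]\le\Gamma(b|Z_{3j-1})+\Gamma(b|Z_{3j-2})\le\tfrac12+2\kappa.$$

On the other hand, $bc(1+e)=a(1+e)=2f_1$. Replacing $\hat e$ by $e$ and then $\hat c$ by $c$ gives

$$\mathbb E[b\hat a\hat c(1+\hat e)]\ge2\,\mathbb E[f_1\hat a]-\mathbb E|e-\hat e|-2\,\mathbb E|c-\hat c|\ge1-\tfrac{11}3\kappa.$$

The two inequalities force $\kappa\ge3/34>1/12$. Hence $r\ge\sigma/144-\sigma/600\ge\sigma/200$. ∎

## Appendix D: Proofs of Theorem 2 and Corollary 1

*Theorem 2.* Apply Lemma 4 with

$$\sigma=\tfrac17\Phi(\bar\eta,\bar\epsilon,\bar J,\bar D),\qquad x=\max\{1,\ \sigma/\bar\eta,\ \sigma^2/\bar\epsilon^2\},\qquad n=\lceil x\rceil.$$

Then $\eta\le\bar\eta$ and $\epsilon\le\bar\epsilon$. Since $n\le2x$,

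$$J\le4\max\{\sigma^2,\ \sigma^3/\bar\eta,\ \sigma^4/\bar\epsilon^2\}\le\bar J.$$

If $x=1$, then $D\le4\le\bar D$. If $x>1$, then $x\le\bar D/7$, so $D\le3x+4\le7x\le\bar D$. The distance is at least $\sigma/200$, as claimed. ∎

*Corollary 1.* The upper bounds follow from Theorem 1 and $J\le\ln k$. For the lower bounds, let $C=(1.6\cdot10^7)^2$, so that $\ln k\ge4$.

For (a), take $\sigma=\min\{1,(\bar\eta\ln k/4)^{1/3}\}$, which is at least $\bar\eta$, and $n=\lceil\sigma/\bar\eta\rceil$. Then $n\sigma^2\le\frac12\ln k$ and $n^3\sigma^{-2}\le8\bar\eta^{-3}$.

For (b), take $\sigma=\min\{1,(\bar\epsilon^2\ln k/4)^{1/4}\}$, which is at least $\bar\epsilon$, and $n=\lceil\sigma^2/\bar\epsilon^2\rceil$. Then $n\sigma^2\le\frac12\ln k$ and $n^3\sigma^{-2}\le8\bar\epsilon^{-6}$.

In both cases, the source of Lemma 4 meets the required bound on $\eta$ or $\epsilon$, has $|\mathcal Y|\le k$, and has $\rho\ge\sigma/200$. ∎

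## Appendix E: Proof of Theorem 3

### A. Binary Targets

Let $q=\Pr(Y_0=1)$ and $\pi_\delta=\Pr(Y_0=1|X_{-\delta})$. For $x\in[0,1]$, define $C_\delta(x)=\mathbb E(\pi_\delta-x)_+$. The task with $L(y,0)=(1-x)y$ and $L(y,1)=x(1-y)$ has error curve $(1-x)q-C_\delta(x)$. Therefore $\bar C_\delta=\sup_{\delta'\ge\delta}C_{\delta'}$ satisfies

$$C_\delta\le\bar C_\delta\le C_\delta+\eta.$$

Let $\tilde C_\delta$ be the linear interpolation of $\bar C_\delta$ on the grid $\{0,1/m,\ldots,1\}$. It is within $1/m$ of $\bar C_\delta$. It is convex, has slopes in $[-1,0]$, and takes the values $q$ at $0$ and $0$ at $1$. Hence $\tilde C_\delta(x)=\mathbb E(\tilde\pi_\delta-x)_+$ for a grid-valued variable $\tilde\pi_\delta$ with mean $q$. Define a law $\tilde P_\delta$ of $(Y,\tilde\pi_\delta)$ by $\Pr(Y=1|\tilde\pi_\delta)=\tilde\pi_\delta$.

The functions $\tilde C_\delta$ decrease with $\delta$ and are determined by finitely many values. So there is a $T$ with $0\le\tilde C_T-\tilde C_\delta\le1/m$ for all $\delta\ge T$.

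For any task, the optimal conditional risk is a concave function of the posterior $\pi$, with slopes in $[-1,1]$. It therefore equals an affine function minus $\int(\pi-x)_+\,\nu(dx)$, where $\nu$ is a positive measure of mass at most $2$. It follows that $H_L(\tilde P_\delta)$ is non-decreasing in $\delta$, and that

$$|H_L(\tilde P_{\delta\wedge T})-p_L(\delta)|\le2(\eta+2/m).$$

By Lemma 1, the laws $\tilde P_0,\ldots,\tilde P_T$ are the pair laws of a Markov chain. Applying Lemma 3(b) and letting $m\to\infty$ gives $\rho\le2\eta$. The lower bound is part of Theorem 1. ∎

### B. Ternary Targets

**Construction.** Let $v_0,v_1,v_2\in\mathbb R^2$ be unit vectors at mutual angles $2\pi/3$, and let

$$\mathbf R(t)=\begin{pmatrix}\cos t&\sin t\\ \sin t&-\cos t\end{pmatrix}.$$

For a large integer $m$ and $\delta=0,\ldots,m$, set $t_\delta=2\pi\delta/m$ and

$$\Sigma_\delta=\tfrac1{10}\big[(9-(1-\kappa)t_\delta)\mathbf I+\mathbf R(t_\delta)\big],\qquad A_\delta=\Sigma_\delta^{1/2}.$$

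The eigenvalues of $\Sigma_\delta$ lie in $[0.17,1]$. Define the law of $(Y,\xi_\delta)$ by taking $\xi_\delta$ uniform on the unit circle and

$$\Pr(Y=y\,|\,\xi_\delta)=\tfrac13\big(1+\langle v_y,A_\delta\xi_\delta\rangle\big).$$

Then $Y$ is uniform for every $\delta$, so we may take the $\xi_\delta$ conditionally independent given $Y$.

For any task, $H_L(Y|\xi_\delta)=\mathbb E\,\varphi(A_\delta\xi)$, where $\xi$ is uniform on the circle and

$$\varphi(x)=\inf_a\tfrac13\sum_yL(y,a)\big(1+\langle v_y,x\rangle\big).$$

This function is concave. It is $\frac13$-Lipschitz because $|\sum_yL(y,a)v_y|\le1$.

Let $W_\delta$ be the arc containing $\xi_\delta$ in a finite partition of the circle into arcs of length at most $\theta$. This quantization raises each risk by at most $\theta$. Let $W_{m+1}$ be constant, and apply Lemma 3(a).

**Bound on $\eta$.** Put $\beta=\kappa^{3/2}$. Let $\delta<\delta'\le m$ and $\tau=t_{\delta'}-t_\delta$. The matrix $\mathbf R(t_{\delta'})-\mathbf R(t_\delta)$ has eigenvalues $\pm2\sin(\tau/2)$, and $2\sin(\tau/2)\le\tau-\tau^3/50$ on $[0,2\pi]$. Therefore

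$$\Sigma_{\delta'}-\Sigma_\delta\preceq\tfrac1{10}(\kappa\tau-\tau^3/50)\,\mathbf I\preceq0.3\beta\,\mathbf I\preceq2\beta\,\Sigma_\delta.$$

So $A_\delta^{-1}A_{\delta'}/(1+\beta)$ is a contraction, and hence a convex combination of orthogonal matrices. By concavity and the orthogonal invariance of $\xi$,

$$\mathbb E\,\varphi(A_\delta\xi)\le\mathbb E\,\varphi\big(A_{\delta'}\xi/(1+\beta)\big)\le\mathbb E\,\varphi(A_{\delta'}\xi)+\beta/3.$$

Thus $\eta\le\beta$ whenever $\theta\le\beta/2$.

**Bound on $\rho$.** For a unit vector $w$, consider the loss $\frac14(\langle w,v_y\rangle-a)^2$ with $a\in[-1,1]$. Its Bayes risk is $\frac14w^{\mathsf T}\mathbf Mw$, where $\mathbf M$ is the expected conditional covariance of $v_Y$. Since $\mathbb E[v_Y|\xi_\delta]=\frac12A_\delta\xi_\delta$, the observation $\xi_\delta$ gives

$$\mathbf M_\delta=\tfrac12\mathbf I-\tfrac18\Sigma_\delta.$$

Take a Markov source at distance $r$, with corresponding matrices $\mathbf M'_\delta$. Then $\mathbf M'_{\delta+1}\succeq\mathbf M'_\delta$, and $\mathbf E_\delta=\mathbf M'_\delta-\mathbf M_\delta$ has operator norm at most $4(r+\theta)$.

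For $0\le\delta<m$, define the rank-one projection

$$F_\delta=\tfrac12\big[\mathbf I+\mathbf R(t_\delta+\pi/m+\pi/2)\big].$$

Because $\mathbf R(t_{\delta+1})-\mathbf R(t_\delta)=2\sin(\pi/m)\,\mathbf R(t_\delta+\pi/m+\pi/2)$, we have

$$\sum_{\delta<m}\operatorname{tr}F_\delta(\Sigma_{\delta+1}-\Sigma_\delta)=\tfrac1{10}\big[2m\sin(\pi/m)-2\pi(1-\kappa)\big]=:s_m,$$

and $s_m\to\pi\kappa/5$ as $m\to\infty$. Each $F_\delta$ has trace norm $1$, and each $F_{\delta+1}-F_\delta$ has trace norm at most $2\pi/m$. Summation by parts applied to the terms $\mathbf E_\delta$ gives

$$0\le\sum_{\delta<m}\operatorname{tr}F_\delta(\mathbf M'_{\delta+1}-\mathbf M'_\delta)\le-\frac{s_m}8+4(r+\theta)(2+2\pi).$$

Hence $r+\theta\ge s_m/(64+64\pi)$, whose limit exceeds $\kappa/425$. Choosing $m$ large and $\theta$ small gives $\rho\ge\kappa/500$. ∎
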